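# Inconsistency of Iterated Concentration Algorithms for High Breakdown Regression Under Vanishing Contamination

Claude

*Autonomous unpublished manuscript*

## Abstract

The least trimmed squares (LTS) estimator is usually approximated by drawing a fixed number of elemental starts and concentrating each one until it converges. Hawkins and Olive (2002) asserted that the result is inconsistent, but the theory they invoked covers only a fixed number of steps. We study the fully iterated algorithm in fixed dimension. The data are $n$ clean cases with smooth symmetric unimodal errors, together with at most $m=o(n)$ outliers that are placed before the clean cases and the starts are drawn.

The exact LTS estimator has error $O_P(\sqrt{m/n})$. For normal errors and sub-Gaussian predictors, we show that the algorithm has error $O_P(\sqrt{m^3/n})$, and we construct outliers showing that the exponent 3 cannot be lowered. Moreover, $n^{1/3+\epsilon}$ outliers can make the algorithm inconsistent. This happens in regression through the origin on one predictor, and in every dimension if the predictors are bounded and the error density is flat near the trimming points.

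A second construction works in all the models considered and needs no knowledge of the model. If $m/\sqrt n\to\infty$, it holds the slopes of every start in a bounded set within $o(1)$ of their initial values forever. The order $\sqrt n$ is optimal for this effect.

**KEY WORDS:** Concentration; Elemental Sets; Leverage; LTS; Outliers; Reweighting.

## 1 Introduction

Suppose that $n$ clean cases follow the linear model

$$y_i=x_i^T\beta+e_i,\qquad \beta\in\mathbb R^p, \tag{1.1}$$

and that some outliers have been added to them. A trial fit $b$ has residuals $r_i(b)=y_i-x_i^Tb$. The LTS criterion $Q(b)$ of Rousseeuw (1984) is the sum of the $c$ smallest squared residuals, and we say that the corresponding cases are *kept* at $b$. Ties are broken by case number.

A *concentration step* replaces $b$ by the ordinary least squares (OLS) fit $b^+$ to the kept cases. The criterion decreases unless $b^+=b$, so the iterates $b^{(0)},b^{(1)},\dots$ reach a fixed point, called the *attractor*. The standard algorithm draws $K$ elemental starts, each the exact fit to $p$ randomly chosen cases. It returns the attractor $b_A$ with the smallest criterion value. See Ruppert (1992), Hawkins and Olive (1999) and Rousseeuw and Van Driessen (2006).

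Hawkins and Olive (2002, Remark 1) stated that $b_A$ is inconsistent when $K$ is fixed. They relied on results such as that of He and Portnoy (1992), by which a reweighting step does not improve the rate of its initial estimator. That argument can be repeated a fixed number of times, but it does not reach the attractor. Their Remark 5 bounds the breakdown value by $K/n$, using outliers that are inserted into the chosen starts. They also observed in simulations that concentration copes well with outliers, except at high leverage.

Later theory has mostly assumed well behaved predictors. Johansen and Nielsen (2013) showed that the related iterated Huber-skip estimator contracts from a consistent start, and the factor $\rho$ below is of the same kind as theirs. Bhatia, Jain and Kar (2015) and Shen and Sanghavi (2019) proved convergence of iterated trimming with corrupted responses. Pensia, Jog and Loh (2020) allowed corrupted predictors, but filtered them first. On the negative side, Price, Silwal and Zhou (2022) gave a small data set on which the iteration is stuck unless it is initialized well.

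These results do not say how many outliers are needed to stop the iteration from a *random, clean* start that was unknown when the outliers were placed. This paper addresses that question, and so measures how far the inconsistency claim of Hawkins and Olive can be taken. Two exponents appear: $1/3$ for loss of consistency, and $1/2$ for loss of all progress.

Section 2 states the results and Section 3 discusses their consequences. Section 4 describes the two outlier configurations. All proofs are in the appendix.

## 2 Consistency and Inconsistency of Iterated Concentration

The dimension $p$ is fixed. The number of outliers is at most $m$, where $1\le m=o(n)$. A *placement* is a nonrandom list of outliers, which may depend on $n$ and on the model. The coverage $c$ is $\alpha$ times the total number of cases, plus $O(1)$, where $1/2\le\alpha<1$. Define $q$ by $P(|e|\le q)=\alpha$. The following assumptions hold throughout.

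**(A1)** The clean cases are iid, $e$ is independent of $x$, $E\|x\|^4<\infty$, and $P(x^Tv=0)=0$ for all $v\ne0$.

**(A2)** The errors have finite variance. Their density $f$ is positive, symmetric and nonincreasing on $[0,\infty)$, has two bounded continuous derivatives, and satisfies $f(q)<f(0)$.

If there is an intercept, the first predictor equals 1 for every case, including the outliers. All other coefficients are called *slopes*, and we assume that there is at least one. The *normal model* means that $e$ is normal and $E\exp(t\|x\|^2)<\infty$ for some $t>0$.

For a clean case write $r(b)=y-x^Tb$, and define $s(b)$ by $P(|r(b)|\le s(b))=\alpha$. Put

$$M(b)=E[xx^T1\{|r(b)|\le s(b)\}],\qquad V(b)=E[x\,r(b)1\{|r(b)|\le s(b)\}].$$

The population version of the concentration step is $T(b)=b+M(b)^{-1}V(b)$. Let $G$ be the set of $b$ such that $T^k(b)\to\beta$ and the derivative $DT$ is nonsingular at every $T^k(b)$, $k\ge0$. A start is *regular* if its cases are clean and its fit lies in $G$.

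The fit to $p$ clean cases has a law $\Lambda$ that does not depend on $n$ and has a positive density. A fixed number of starts are, with probability tending to one, clean and disjoint. Let $\rho=2qf(q)/\alpha$, so that $0<\rho<1$.

**Lemma 1.** (a) The set $G$ contains a ball about $\beta$. In the normal model $\Lambda(G)=1$.

(b) For each $\eta>0$ there are a set $U\subset G$ with $\Lambda(G\setminus U)\le\eta$ and a constant $C$ such that, for all $k\ge0$, $h>0$ and hyperplanes $H$,

$$\sup_{b\in U}\|T^k(b)-\beta\|\le C\rho^k,\qquad \Lambda\{b\in U:\operatorname{dist}(T^k(b),H)\le h\}\le Ch\rho^{-k}. \tag{2.1}$$

Let $s_n(b)$ be the $c$th smallest absolute residual. Let $M_n(b)$ and $V_n(b)$ be $n^{-1}$ times the sums of $x_ix_i^T$ and $x_ir_i(b)$ over the kept *clean* cases.

**Lemma 2.** For each $R$ there are a constant $C$ and variables $\Delta_n=O_P(n^{-1/2}+m/n)$ such that, with probability tending to one, the following hold for all placements and all $b$ with $\|b-\beta\|\le R$.

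(a) $|s_n(b)-s(b)|+\|M_n(b)-M(b)\|+\|V_n(b)-V(b)\|\le\Delta_n$.

(b) If $Q(b')\le Q(b)$, then $\|b'-\beta\|\le C(\|b-\beta\|+\sqrt{m/n}+\Delta_n)$.

Taking $b=\beta$ shows that the exact LTS estimator has error $O_P(\sqrt{m/n})$. The corresponding bound for the algorithm has $m^3$ in place of $m$.

**Theorem 1.** Let $K$ be fixed. For every sequence of placements,

$$\|b_A-\beta\|\,1\{\text{some start is regular}\}=O_P\big(\sqrt{m^3/n}\big).$$

In the normal model the indicator can be omitted.

Thus the inconsistency claim fails for clean normal data. It still fails after $o(n^{1/3})$ outliers are added, wherever they are put. The next theorem shows that the cube is necessary.

**Theorem 2.** Let $K$ be fixed, and let $0<a_n\le1$ with $na_n^2\to\infty$. Assume one of the following:

1. $p=1$, with no intercept;
2. $x$ is bounded and $f$ is constant on a neighborhood of $q$;
3. $a_n\le n^{-1/6}$.

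Then for all $\epsilon,\eta>0$ there are $\kappa>0$ and placements of at most $(na_n^2)^{1/3+\epsilon}$ outliers such that

$$\limsup_{n\to\infty}P(\text{all starts are regular and }\|b_A-\beta\|<\kappa a_n)\le\eta.$$

All starts are regular with limiting probability $\Lambda(G)^K>0$. Taking $a_n=1$ therefore shows that $n^{1/3+\epsilon}$ outliers cause inconsistency in cases 1 and 2. Case 2 allows any dimension, with or without an intercept.

With more outliers, a much stronger failure occurs in every model.

**Theorem 3.** Let $d=d_n\to0$ and $m^2d/n\to\infty$. There are placements of at most $m$ outliers, depending only on $n,p,m,d$ and the presence of an intercept, with the following property. For each $R$, with probability tending to one, every concentration sequence with $\|b^{(0)}\|\le R$ satisfies

$$|b_j^{(k)}-b_j^{(0)}|\le2d\qquad\text{for all }k\text{ and all slopes }j. \tag{2.2}$$

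Consequently $b_A$ is inconsistent for every fixed $K$.

A suitable $d$ exists whenever $m/\sqrt n\to\infty$.

**Remark 1: The order $\sqrt n$ is optimal.** If $m=o(\sqrt n)$, then for any placement a regular start satisfies $b^{(1)}=T(b^{(0)})+o_P(1)$. Near $\beta$, the map $T$ shrinks the error by the factor $\rho$, so (2.2) cannot hold with $d\to0$.

**Corollary.** (a) The estimator $b_A$ is consistent under every sequence of placements of $o(n)$ outliers if and only if $K\to\infty$.

(b) In the normal model with $K$ fixed, allow $m=\lfloor n^\omega\rfloor$ outliers, where $0<\omega<1$. The error is $O_P(n^{(3\omega-1)/2})$ under every sequence of placements. This exponent cannot be lowered for $\omega\le2/9$ in any dimension, or for $\omega\le1/3$ when $p=1$. Some placements make $b_A$ inconsistent if $\omega>1/2$, or if $\omega>1/3$ and $p=1$.

## 3 Practical implications

**Remark 2: Clean starts are not enough.** The number of starts is usually chosen to make one clean start likely. In Theorems 2 and 3, all $K$ starts are clean with probability tending to one, and the exact estimator is consistent. In Theorem 3, the reported slopes are nevertheless those of a raw elemental fit, up to $o(1)$.

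**Remark 3: Smooth weights do not help.** The proof of Theorem 3 uses only two properties of the iteration. The iterates are uniformly bounded in probability, and each is a weighted least squares fit whose weights $v_i\in[0,1]$ satisfy

$$v_i\ge1/B\ \text{ if }|r_i|\le1/B,\qquad v_i=0\ \text{ if }|r_i|>B. \tag{3.1}$$

Here $r_i$ is the residual from the previous fit, and $B$ may tend to infinity slowly. So (2.2) also holds for bisquare reweighting, as used for S estimators by Salibian-Barrera and Yohai (2006), whenever the iterates and the logarithms of the scale estimates are uniformly bounded in probability.

**Remark 4: Examine the predictors.** The outliers constructed below have extreme leverage and are easy to see in the predictor matrix. Some such feature is necessary. If the sum of $\|x_i\|^2$ over the outliers is $o(n)$, then the attractor of a regular start is consistent for any $m=o(n)$. This supports treating leverage before fitting, as in the X-cluster method of Hawkins and Olive (2002) and the filter of Pensia, Jog and Loh (2020).

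## 4 Two Examples

Both examples are built from outliers whose predictor has a large value $\sigma$ in one slope position $j$, and zeros in the other slope positions. If the response is $\sigma t$, the residual is

$$\sigma(t-b_j)-\iota(b),$$

where $\iota(b)$ is the intercept of $b$, or 0 if there is none. Such a case is kept only while $b_j$ lies in a window of width of order $1/\sigma$. While it is kept, it pulls the next fit toward $t$ with relative weight $\sigma^2/n$.

### 4.1 The fence

The idea is to let the leverage grow as the slope approaches a chosen point, so that no step is long enough to pass that point.

Fix an integer $B\ge1$ and positive numbers $\Gamma,d$ with $\Gamma d\ge1600B^4$. Let $Z$ be a finite set of real numbers that are at least $d$ apart. Put

$$A=200B^4,\qquad d_i=4^{-i}d,\qquad \sigma_i=(2A\Gamma/d_i)^{1/2},$$

and let $i^*$ be the largest $i$ with $\sigma_id_i\ge A$. For $0\le i\le i^*$, *layer $i$* has one case of leverage $\sigma_i$ for each response

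$$y\in B^{-1}\mathbb Z\quad\text{with}\quad\operatorname{dist}(y/\sigma_i,Z)\le2d_i.$$

The last layer is included $16B^5$ times. Together the layers form the *fence* on slope $j$.

**Lemma 3.** The fence has at most $600B^8|Z|\sqrt{\Gamma d}$ cases. Let $t<t'$ be consecutive points of $Z$ with $t'-t\le2d$. Consider a sequence of weighted least squares fits obeying (3.1), with $|\iota(b^{(k)})|\le B$ for all $k$. Suppose that whenever $b_j^{(k)}\in[t-d,t'+d]$,

$$\Big|\sum_{i\text{ not in the fence}}v_ix_{ij}\,r_i(b^{(k+1)})\Big|\le\Gamma. \tag{4.1}$$

If $b_j^{(0)}\in[t,t']$, then $b_j^{(k)}\in[t-d,t'+d]$ for all $k$.

The clean cases give $\Gamma$ of order $n$. Fencing a bounded interval at spacing $d$ therefore takes on the order of $\sqrt{n/d}$ cases, which leads to Theorem 3.

### 4.2 The funnel

A fence is cheap if we know where the iterate will land. The funnel makes the landing place predictable.

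With $\sigma$ of order $m$, the windows of $m$ outliers can tile an interval. Each outlier displaces the next iterate by order $m^2/n$, which exceeds the window width $1/m$ once $m^3$ exceeds $n$. By tuning the individual leverages, we can then send many different windows to the same place.

After one step, the iterate lies in a much smaller set. That set can be tiled by narrower windows with stronger pulls. After a bounded number of such stages, the iterate is close to one of a few known points, and a fence is put there. The exact construction is in the proof of Theorem 2.

## 5 Conclusion

Concentration iterated to convergence is more effective than the argument of Hawkins and Olive (2002) suggests. In the normal model, one start survives any $o(n^{1/3})$ outliers placed in advance. Their conclusion that $K$ must grow with $n$ is nevertheless exactly right if an arbitrary vanishing fraction of contamination is allowed.

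One case remains open. In the normal model with $p\ge2$, the critical exponent for consistency is shown only to lie between $1/3$ and $1/2$. The results are also asymptotic, with large constants, and they do not cover interchange steps or separate intercept adjustments.

## Appendix

**Mathematical proofs**

By equivariance we take $\beta=0$ and $Exx^T=I$, except in the proof of Theorem 3. The change of coordinates can be chosen to preserve the intercept column. The letter $C$ denotes constants free of $n$.

**Proof of Lemma 1.** Put

$$\pi(t,s)=\int_{-s}^sf(u+t)\,du,\qquad \psi(t,s)=\int_0^su\{f(u+t)-f(u-t)\}\,du.$$

Then $E\pi(x^Tb,s(b))=\alpha$, $M(b)=E[xx^T\pi(x^Tb,s(b))]$ and $V(b)=E[x\psi(x^Tb,s(b))]$.

For bounded $s$, both $\pi$ and $\psi$ have three bounded continuous derivatives. By (A1) and the implicit function theorem, $s$ and $V$ are $C^3$, while $M$ and $T$ are $C^2$. Also $M$ is positive definite, $s$ and $M$ are even, and $V$ is odd. Since $\psi(0,s)=0$ and $\partial_t\psi(0,q)=2qf(q)-\alpha$,

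$$s(b)=q+O(\|b\|^2),\quad M(b)=\alpha I+O(\|b\|^2),\quad V(b)=-\alpha(1-\rho)b+O(\|b\|^3). \tag{A.1}$$

Hence $T(b)=\rho b+O(\|b\|^3)$ and $DT(b)=\rho I+O(\|b\|)$. Unimodality gives $t\psi(t,s)\le0$, so $b^TV(b)\le0$. By (A1) and compactness of the unit sphere, for each $S$,

$$P(|r(b)|\le S)\to0\quad\text{as }\|b\|\to\infty. \tag{A.2}$$

On a small ball $B_0$ about 0, $T$ is a contraction. There $\rho^{-k}D(T^k)(b)$ is a product of factors $I+O(\|T^i(b)\|)$, and these perturbations decay geometrically. If $B_0$ is small enough, then

$$\|\rho^{-k}D(T^k)(b)-I\|\le1/2\qquad\text{for all }k\text{ and }b\in B_0.$$

Thus $B_0\subset G$, and $\|T^k(b)\|\le C\rho^k$ on $B_0$. For a unit vector $v$, the function $v^TT^k(b)$ increases at rate at least $\rho^k/2$ in the direction $v$. By Fubini's theorem, $\{b\in B_0:\operatorname{dist}(T^k(b),H)\le h\}$ has Lebesgue measure at most $Ch\rho^{-k}$.

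Choose $k_0$ and a bounded $U\subset G$ with $T^{k_0}(U)\subset B_0$ and $\Lambda(G\setminus U)\le\eta/2$. Each $T^k$ is a local diffeomorphism at the points of $G$, so it maps the restriction of $\Lambda$ to $U$ to a measure with a density. Removing a further set of measure $\eta/2$ from $U$ makes these densities bounded for $k\le k_0$. This gives (2.1) for $k\le k_0$, and the previous paragraph gives it for $k>k_0$.

In the normal model, $\pi$ and $\psi$ are entire. The exponential moment allows small complex values of $b$ to be added under the expectations, so $s$ and $T$ are real analytic. Since $\det D(T^k)(0)\neq0$, this determinant vanishes only on a null set.

It remains to show that $T^k(b)\to0$. Let $\bar Q(b)=E[r(b)^21\{|r(b)|\le s(b)\}]$. This is the smallest integral of $r(b)^2$ over an event of probability $\alpha$, so

$$\bar Q(T(b))\le\bar Q(b)-V(b)^TM(b)^{-1}V(b).$$

By (A.2), $\bar Q$ has bounded sublevel sets. Every orbit is therefore bounded, with $V(T^k(b))\to0$. For normal errors $b^TV(b)<0$ whenever $b\ne0$, so the orbit tends to 0. QED

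**Proof of Lemma 2.** The strips $\{|r(b)|\le s\}$ form a VC class. For any fixed square integrable $g(x,e)$, the sample mean of $g\,1\{|r(b)|\le s\}$ therefore differs from its expectation by $O_P(n^{-1/2})$, uniformly in $b$ and $s$ (van der Vaart and Wellner 1996, Theorems 2.6.7 and 2.14.1).

The threshold $s_n(b)$ lies between the $(c-m)$th and the $c$th smallest clean absolute residuals. Taking $g=1$ shows that both are within some $\Delta_n'=O_P(n^{-1/2}+m/n)$ of $s(b)$, uniformly for $\|b\|\le R$. So the kept clean cases differ from those with $|r(b)|\le s(b)$ only within the band $\big||r(b)|-s(b)\big|\le\Delta_n'$. Taking $g=1+\|x\|^2$ bounds the contribution of this band. Taking $g=x_jx_l$ and $g=x_je$ then proves (a).

For (b), let $S=1+\max_{\|b\|\le R}s(b)$, so that $Q(b)\le cS^2$. By (A.2) there is $R'\geq R$ such that, with probability tending to one, every $b'$ with $\|b'\|>R'$ has fewer than $2c/3$ absolute residuals at most $2S$. Such a $b'$ has $Q(b')>cS^2$. We may thus work in the ball of radius $R'$, and we apply (a) there.

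Let $Q^0$ be the criterion computed from the clean cases alone, with the same $c$. On this ball $|Q-Q^0|\le Cm$. The function $t\mapsto Q^0(tb)$ is continuous and piecewise quadratic. Integrating its derivative and using (a),

$$n^{-1}\{Q^0(b)-Q^0(0)\}=-2\int_0^1b^TV(tb)\,dt+O(\Delta_n\|b\|).$$

By (A.1) and $b^TV(tb)\le0$, the first term on the right lies between two positive multiples of $\|b\|^2$. So $Q(b')\le Q(b)$ implies

$$\|b'\|^2\le C\{\|b\|^2+\Delta_n(\|b\|+\|b'\|)+m/n\},$$

which gives (b). QED

**Proof of Theorem 1.** We first bound the effect of the outliers on one step. Let $W$ and $v$ be $n^{-1}$ times the sums of $x_ix_i^T$ and $x_ir_i(b)$ over the kept outliers. Let $\mathcal E$ be the sum of $\|x_i\|^2$ over the same cases. The normal equations are $(M_n+W)(b^+-b)=V_n+v$. Hence

$$(M_n+W)(b^+-T(b))=V_n-V-(M_n-M+W)(T(b)-b)+v.$$

Since $W$ is positive semidefinite, Lemma 2(a) gives, uniformly on bounded sets,

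$$\|b^+-T(b)\|\le C\{\Delta_n+\|b\|\mathcal E/n+\sqrt{m\mathcal E}/n\}. \tag{A.3}$$

By Lemma 1 it suffices to treat one clean start lying in a set $U$ for which (2.1) holds. Put $\gamma=\sqrt{m^3/n}$. By Lemma 2(b), it is enough to find one iterate of norm $O_P(\gamma)$.

Let $A_0>1$ be a large constant. If $A_0\gamma>1$, the start itself will do. Otherwise $m\le n^{1/3}$, and outside an event of arbitrarily small probability $\Delta_n\le Cn^{-1/2}$. Let $k^*$ be the largest $k$ with $\rho^k\ge A_0\gamma$. For $k\le k^*$ put

$$u_k=(\gamma/\rho^k)^{1/3}\le A_0^{-1/3},\qquad h_k=\rho^ku_k/m.$$

Let $D_{ik}$ be the distance from $T^k(b^{(0)})$ to the hyperplane $\{b:r_i(b)=0\}$ of the $i$th outlier. Outliers with $x_i=0$ do not enter the normal equations and are ignored. By (2.1),

$$E[\min(D_{ik}^{-2},h^{-2})1\{b^{(0)}\in U\}]\le\int_h^\infty2t^{-3}\,Ct\rho^{-k}\,dt=2C\rho^{-k}/h.$$

Markov's inequality now gives

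$$P\Big(b^{(0)}\in U,\ \sum_iD_{ik}^{-2}\ge h^{-2}\Big)\le2Cmh\rho^{-k}. \tag{A.4}$$

Take $h=h_k$ and sum over $k\le k^*$. The total is $2C\sum u_k=O(A_0^{-1/3})$. Outside an event of this probability, $\sum_iD_{ik}^{-2}<h_k^{-2}$ for all $k\le k^*$.

We show by induction that $\varepsilon_k=\|b^{(k)}-T^k(b^{(0)})\|/h_k$ is at most $1/2$ for $k\le k^*$. We have $\varepsilon_0=0$. If $\varepsilon_k\le1/2$, then $\|b^{(k)}\|\le C\rho^k$. Also each kept outlier satisfies

$$\|x_i\|D_{ik}/2\le|r_i(b^{(k)})|\le C,$$

so $\mathcal E\le Ch_k^{-2}$. The definitions give

$$\frac{n^{-1/2}}{h_k}\le u_k^2,\qquad\frac{\rho^k}{nh_k^3}=u_k^3,\qquad\frac{\sqrt m}{nh_k^2}\le u_k^4.$$

By (A.3), $\|b^{(k+1)}-T(b^{(k)})\|\le CA_0^{-2/3}h_k$.

Let $L_k$ be the Lipschitz constant of $T$ on the ball of radius $C\rho^k$. Since $h_{k+1}=\rho^{2/3}h_k$,

$$\varepsilon_{k+1}\le L_k\rho^{-2/3}\varepsilon_k+CA_0^{-2/3}.$$

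The factors $L_k\rho^{-2/3}$ tend to $\rho^{1/3}<1$. The recursion thus gives $\varepsilon_{k+1}\le C'A_0^{-2/3}$, with $C'$ free of $k$ and $A_0$. For large $A_0$ this completes the induction. Finally, $\|b^{(k^*)}\|\le C\rho^{k^*}\le CA_0\gamma/\rho$. QED

**Proof of Remarks 1 and 4.** At a regular start, (A.4) with $k=0$ gives $\mathcal E=O_P(m^2)$. Remark 1 follows from (A.3). In Remark 4, $\mathcal E=o(n)$ at every fit. So (A.3) gives $b^{(k)}=T^k(b^{(0)})+o_P(1)$ for each fixed $k$, and Lemma 2(b) gives consistency. QED

**Proof of Lemma 3.** We have $\sigma_id_i=2^{-i}\,20B^2\sqrt{\Gamma d}$, so $i^*\ge2$. Write $\sigma_*$ and $d_*$ for the values at $i^*$. Since $\sigma_*d_*<2A$, we have $\sigma_*>\Gamma$. Each point of $Z$ contributes at most $5B\sigma_id_i$ responses to layer $i$, and summing gives the stated count.

Write $z=b_j$, and let $\Delta z$ and $\Delta\iota$ be the changes in one step, so that $|\Delta\iota|\le2B$. At most $3B^2$ cases of any layer other than the last have positive weight.

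*The iterate cannot jump over $t$ or $t'$.* Suppose that $z\in[t,t']$ and $d_{i+1}<\operatorname{dist}(z,\{t,t'\})\le d_i$, where $i<i^*$. The fitted value $\iota+\sigma_iz$ is within $1/B$ of some $y\in B^{-1}\mathbb Z$. This $y$ belongs to layer $i$, because $|y/\sigma_i-z|\le(B+1)/\sigma_i\le d_i$. With sums taken over the fence, it follows that $\sum v\sigma^2\ge\sigma_i^2/B$.

Layers $0,\dots,i$ contribute at most $6B^2\sigma_i$ to $\sum v\sigma$. The remaining layers contribute at most $\sigma_i^{-1}\sum v\sigma^2$. The $j$th normal equation and (4.1) give

$$|\Delta z|\le\frac{3B\sum v\sigma+\Gamma}{\sum v\sigma^2}\le\frac{3B(6B^3+1)}{\sigma_i}+\frac{B\Gamma}{\sigma_i^2}\le\frac{21B^4d_i}{A}+\frac{Bd_i}{2A}<d_{i+1}.$$

Thus $z$ stays in $[t,t']$ unless it first comes within $d_*$ of an endpoint. Suppose that this endpoint is $t$; the other case is the same.

*The last layer holds the iterate.* Let $y_-$ and $y_+$ be the extreme responses that $t$ contributes to the last layer. Put $\phi=\iota+\sigma_*z$. We claim that the condition

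$$y_--1/B\le\phi\le y_++1/B \tag{A.5}$$

persists. It holds when $|z-t|\le d_*$, and it implies $|z-t|\le3d_*\le d$. So the claim will prove the lemma.

Under (A.5), at least $16B^5$ cases of the last layer have weight at least $1/B$. Last layer cases belonging to other points of $Z$ have weight zero, since their absolute residuals are at least $\sigma_*(d-4d_*)-1>B$.

Suppose that the next value of $\phi$ exceeds $y_++1/B$. Every last layer case of positive weight then has new residual below $-1/B$. Also $\phi$ has increased, so $\sigma_*\Delta z\ge-2B$. Hence every case of positive weight in another layer has new residual at most $B+2B+2B=5B$. The weighted sum in the $j$th normal equation is therefore less than

$$-16B^3\sigma_*+15B^3\sum_{i<i^*}\sigma_i+\Gamma\le0.$$

This is a contradiction. The lower bound in (A.5) is symmetric. QED

**Proof of Theorem 3.** Put a fence on each slope, with $Z=d\mathbb Z\cap[-2B,2B]$ and $\Gamma=nB^2$. The total number of outliers is at most $3000pB^{10}\sqrt{n/d}$. Let the integer $B=B_n$ tend to infinity so slowly that this is at most $m$. Since $m\le n$, we then have $\Gamma d\ge1600B^4$.

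By Lemma 2, with probability tending to one, all iterates of all the sequences considered have norm at most $B$ and thresholds in $(1/B,B)$. So (3.1) holds. Fences on other slopes contribute nothing to (4.1). The clean cases contribute at most

$$\sum\|x_i\|(B+2B\|x_i\|),$$

which is less than $nB^2$ with probability tending to one. Lemma 3 now gives (2.2).

The slopes of $b_A$ are therefore within $2d$ of those of one of the $K$ starts. Since $\Lambda$ has a density, $b_A$ is inconsistent. QED

**Proof of Theorem 2.** It suffices to treat one clean start in a set $U$ satisfying (2.1), and to make its failure probability arbitrarily small. Fix an integer $J\ge\max(3,1/\epsilon)$. Next take a small $\delta<(1-\rho)/4$, and then a constant $\kappa_0>0$ that is sufficiently small in terms of $\delta$, $J$ and $U$. Put

$$\theta=\kappa_0a_n,\quad L=(n\theta^2)^{1/(6J)},\quad \ell_j=\theta L^{2(j-J)},\quad\lambda_j=\theta L^{-2J-j}.$$

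Then $L\to\infty$, $\lambda_J=n^{-1/2}$ and $n\ell_j/\theta=\lambda_j^{-2}$.

Write $z=b_p$. In case 1 let $\mu=M$ and $\tau=T$. In cases 2 and 3 let $\mu(z)=\alpha$ and $\tau(z)=\rho z$. In all cases $\mu$ and $\tau$ are Lipschitz near 0, with $\mu(0)=\alpha$ and $\tau(z)=\rho z+O(|z|^3)$.

*Step 1: the outliers.* For $1\le j\le J$ define

$$I_j=\rho^{j-1}\theta\,[\rho+\delta/j,\ 1-\delta/j],\qquad S_j=\{z\in I_j:\operatorname{dist}(z,\ell_{j-1}\mathbb Z)\le L\lambda_{j-1}\}.$$

The $I_j$ are separated by gaps of order $\theta$, and $\rho I_j$ lies inside $I_{j+1}$ with a margin of order $\theta$. Since $\ell_0=\lambda_0$, we have $S_1=I_1$. For $j\ge2$, $S_j$ consists of $O(\theta/\ell_{j-1})$ intervals of length at most $2L\lambda_{j-1}$, at least $\ell_{j-1}/2$ apart.

For $j<J$, cover each component of $S_j$ by adjacent *tiles*, working from left to right and beginning $\lambda_j$ to the left of the component. Given the left endpoint $u$ of a tile, let $g$ be the point of $\ell_j\mathbb Z$ in $[\tau(u)+\ell_j,\tau(u)+2\ell_j)$. Put

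$$w=\mu(u)\frac{g-\tau(u)}{u-g},\qquad\sigma=\sqrt{nw},$$

and let the tile be $[u,u+2q/\sigma]$. This choice gives

$$\frac{\mu(u)\tau(u)+wu}{\mu(u)+w}=g. \tag{A.6}$$

The weight $w$ is of exact order $\ell_j/\theta$, so the tiles have width of exact order $\lambda_j$. The constants here depend only on $J$ and the model.

Shift all the stage $j$ tiles to the right by $\xi_j$. The $\xi_j$ are independent, uniform on $[0,\lambda_j]$, and independent of the data and the starts. The shifted tiles still cover $S_j$. For each of them, add an outlier with leverage $\sigma$ on slope $p$ and response $\sigma t$, where $t$ is the center of the shifted tile.

At stage $J$, put $d=L\lambda_{J-1}$. Let $Z$ consist of the points $g-d$ and $g+d$, for all $g\in\ell_{J-1}\mathbb Z$ within $d$ of $I_J$. Add the fence on slope $p$ for $Z$. Use a fixed integer $B>\max(2q,2/q)$ and $\Gamma=C_2n\theta$, where $C_2$ is chosen in Step 5.

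Finally, with each outlier $(x,y)$ add $(x,-y)$. The fence then becomes the fence for $Z\cup(-Z)$.

Stage 1 uses $O(L^{2J+1})$ cases. Each stage $1<j<J$ uses $O(L^2\theta/\ell_{j-1})=O(L^{2J})$ cases. The fence uses $O(L^2\sqrt{\Gamma d})=O(L^{3J/2+3})$ cases. The total does not depend on the shifts and is $O(L^{2J+2})$, which is at most $(na_n^2)^{1/3+\epsilon}$ for large $n$. Taking $m$ to be this total, we have $\Delta_n=O_P(n^{-1/2})$ and $\sqrt{m/n}=o(\theta)$.

Every outlier has $|t|\le(1-\delta/2)\theta$, and $\sigma\theta\to\infty$ uniformly over the outliers. So at a bounded fit, no outlier is kept if its $t$ is at a distance of order $\theta$ or more from $z$.

*Step 2: entering the funnel.* Let $z_i$ be the $p$th coordinate of $T^i(b^{(0)})$, and let $k$ be the first index with $|z_k|\le\theta$. By (2.1), the probability that $\rho^k>\theta/\delta$ is at most

$$\sum_{i:\rho^i>\theta/\delta}C\theta\rho^{-i}=O(\delta).$$

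Off this event $k\ge1$, and $C\rho^{k-1}\ge|z_{k-1}|>\theta$. The sum of $\rho^{-i}$ over the possible values $i$ of $k$ is thus $O(1/\theta)$. So (2.1) also shows that

$$|z_k|/\theta\in[\rho-\delta,\rho+2\delta]\cup[1-2\delta,1]$$

has probability $O(\delta)$. Moreover $z_k=\rho z_{k-1}+O((\theta/\delta)^3)$, so $|z_k|\ge(\rho-\delta)\theta$ when $\kappa_0$ is small. Outside an event of probability $O(\delta)$, therefore,

$$\rho+2\delta<|z_k|/\theta<1-2\delta,\qquad\|T^k(b^{(0)})\|\le C\theta/\delta.$$

The actual iterates follow this orbit up to time $k$. Indeed, if $i<k$ and $b^{(i)}$ is within $o(\theta)$ of $T^i(b^{(0)})$, then no outlier is kept, and (A.3) applies with $\mathcal E=0$. The map $T$ is Lipschitz on bounded sets and contracts near 0. By induction, $\|b^{(i)}-T^i(b^{(0)})\|\le C\Delta_n=o_P(\theta)$ for all $i\le k$.

We may therefore assume that $|b_p^{(k)}|\in S_1$. By symmetry, suppose that $b_p^{(k)}>0$.

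*Step 3: the clean cases.* By Lemma 2(b), all iterates from time $k$ onward have norm at most $C_1\theta/\delta$, where $C_1$ does not depend on $\kappa_0$. For small $\kappa_0$, with probability tending to one, they all satisfy

$$|s_n(b)-q|+|\iota(b)|<\delta q, \tag{A.7}$$

$$\big|[V_n(b)-M_n(b)(b^+-b)]_p-\mu(z)(\tau(z)-z^+)\big|\le\lambda_{J-1}. \tag{A.8}$$

The first bound follows from Lemma 2(a) and (A.1). For the second, replacing $V_n,M_n$ by $V,M$ costs $O_P(n^{-1/2})$, while $\lambda_{J-1}=Ln^{-1/2}$. After this replacement, the three cases are as follows.

- In case 1, the left side of (A.8) is zero by the definition of $T$.
- In case 2, $\pi(t,q)=\alpha$ and $\psi(t,q)=-\alpha(1-\rho)t$ for all small $|t|$. Since $x$ is bounded, the remainders in (A.1) vanish near 0, and the left side is again zero.
- In case 3, (A.1) shows that the left side is $O(\theta^3)=O(n^{-1/2})$.

*Step 4: passing through a stage.* Suppose that $z\in S_j$ with $j<J$. Call $z$ *safe* if its distance from every endpoint of a shifted stage $j$ tile exceeds $\delta$ times the largest width of such a tile.

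If $z$ is safe, (A.7) shows that exactly one outlier is kept, namely the one whose tile contains $z$. The $p$th normal equation, (A.8) and $\sigma/n\le n^{-1/2}$ give

$$\mu(z)(\tau(z)-z^+)+w(t-z^+)=O(\lambda_j).$$

Both $z$ and $t$ are within $O(\lambda_j)$ of the unshifted endpoint $u$. By (A.6), $z^+=g+O(\lambda_j)$. Also $z^+=\rho z+O(\theta^3)+o(\theta)$, which lies in $I_{j+1}$ when $\kappa_0$ is small. Hence $z^+\in S_{j+1}$ for large $n$.

To bound the chance of an unsafe point, run the algorithm from the same start and with the same $c$, but with only the outliers of stages $1,\dots,j-1$. Deleting cases that are not kept does not change a step. So if the earlier stages were passed safely, this run agrees with the actual one through time $k+j-1$. Its iterate at that time is independent of $\xi_j$.

Since the tiles have width of exact order $\lambda_j$, any given point is unsafe for only a fraction $O(\delta)$ of the values of $\xi_j$. Thus, outside an event of probability $O(\delta)+o(1)$, the iterate at time $k+J-1$ has $z\in S_J$.

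*Step 5: the fence.* Now $z\in[g-d,g+d]$ for one of the points $g$ used to define $Z$. While $z\in[g-2d,g+2d]$, no outlier from an earlier stage is kept. The sum in (4.1) is then $n[V_n-M_n(b^+-b)]_p$. By (A.8) and Step 3, its absolute value is at most $C_2n\theta$ for a constant $C_2$ depending on $\delta$. Condition (3.1) and the bound on the intercept follow from (A.7). By Lemma 3, the attractor has $z\ge g-2d\ge\rho^J\theta/2$.

The total failure probability is at most $\Lambda(G\setminus U)+O(\delta)+o(1)$. Choose $U$ and then $\delta$ to make its limit at most $\eta/K$, and take a union bound over the starts. This bound is an average over the shifts, so for each $n$ some nonrandom shifts attain it. The theorem follows, with $\kappa$ a fixed multiple of $\rho^J\kappa_0$. QED

**Proof of the corollary.** Suppose that $K\to\infty$. Since $\Lambda$ gives positive mass to every ball about $\beta$, the start closest to $\beta$ is consistent. Lemma 2(b) then shows that $b_A$ is consistent. If $K$ does not tend to infinity, apply Theorem 3 along a subsequence on which $K$ is constant. This proves (a).

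The upper bound in (b) is Theorem 1. For sharpness, apply Theorem 2 with $(na_n^2)^{1/3+\epsilon}=n^\omega$ and let $\epsilon$ be small. Case 3 applies when $\omega\le2/9$, and case 1 applies when $p=1$. The inconsistency statements follow from Theorem 3 and from Theorem 2 with $a_n=1$. QED
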